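# Limits on Recovering the Smearing Distribution in the Linear Model for a Continuum of Responses

Claude

*Autonomous unpublished manuscript*

The object of this paper is to determine how accurately the smearing distribution in the linear learning model of Suppes (1959) can be recovered from a subject's responses and the distribution of reinforcements. We prove lower bounds that apply to every method of estimation, and we construct estimates that attain them.

We consider the circular disk experiment. On trial $n$ the subject points to a position $A_n$ on the rim and is then reinforced at a position $Y_n$. A fraction $\theta$ of the response distribution is replaced by a smearing density $k$ centered at $Y_n$. When the reinforcements are drawn independently from a distribution $F$, Suppes showed that the asymptotic response density is

$$r(x)=\int k(x-y)\,F(dy).\tag{1}$$

He singled out the unobservability of $k$ as a main difficulty, and proposed to solve Equation 1 for $k$, using $F$ and the histogram of responses. This method can fail completely. Under the triangular reinforcement distribution of his own numerical examples, $r$ contains no trace of the even harmonics of $k$. The *sequence* of responses contains more than its histogram, and the question is how much more.

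We adopt the two assumptions that Suppes thought most plausible, that $k$ is symmetric and unimodal. We also suppose that $k$ lies in a Sobolev ball of order $s>1$ and radius $L$, that $\theta$ is fixed and known, and that the first response is uniformly distributed. As in his proposal, an estimate may use the reinforcement distribution but not the individual points of reinforcement. Let $M_N$ be the least worst-case integrated mean square error attainable from $N$ trials. There are three main results.

First, if $F$ is a wrapped normal distribution with variance $\sigma^2$, or is uniform ($\sigma=\infty$), then

$$M_N\sim L^2\left[\left(\frac1{\sigma^2}+\frac1\lambda\right)\log N\right]^{-s},\qquad \lambda=-\log(1-\theta).\tag{2}$$

An independent sample from $r$ gives the same formula without the term $1/\lambda$. Thus all the sequential effects together add exactly $1/\lambda$ to the precision $1/\sigma^2$. No $F$ is asymptotically worse than the uniform.

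Second, for Suppes's triangular distribution,

$$M_N\asymp N^{-s/(2s+2)}.\tag{3}$$

The missing harmonics can be recovered, but for no degree of smoothness does the worst-case root mean square error fall as fast as $N^{-1/4}$.

Third, contingent reinforcement does not improve on Equation 2 or Equation 3, provided the Fourier coefficients of each trial's reinforcement distribution are no larger in modulus than those of $F$. In particular, nothing is gained by rotating $F$ through angles chosen in the light of all previous responses.

We also determine, for every $F$, exactly which orders of sequential statistics suffice to identify $k$.

Sequential statistics for a continuum of responses were derived by Suppes (1959, 1960) and by Suppes and Zinnes (1961). We know of no earlier lower bound for estimating $k$ from the response sequence. For independent observations, Equation 1 is a deconvolution problem, with rates due to Fan (1991). Exact constants for very smooth kernels were found by Efromovich (1997) and by Butucea and Tsybakov (2008).

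The closest work on dependent observations concerns randomly rotated copies of a signal. Bigot, Gadat, Klein, and Marteau (2011) obtained deconvolution rates for shifted Poisson processes when the Fourier coefficients of the shift distribution decay polynomially and never vanish. Bandeira, Rigollet, and Weed (2017) obtained lower bounds from signals whose frequencies are so placed that their low moments agree, and we borrow this idea. Abbe et al. (2017) showed that a nonuniform rotation can lower the order of the moments required. In those problems one knows which observations share a rotation. Here one does not know which responses derive from the same reinforcement, and the constant in Equation 2 depends on taking account of this.

## Axioms

Angles are taken modulo $2\pi$. Densities and the $L^2$ norm $\|\cdot\|$ refer to the measure $dx/2\pi$, so the uniform density is $1$. We fix $0<\theta<1$ and write $q=1-\theta=e^{-\lambda}$. The first axiom is Suppes's Axiom C3 for the disk, with a uniform start.

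**Axiom 1.** *Given all earlier responses and reinforcements, $A_n$ has density $p_n$, where $p_1=1$ and*
$$p_{n+1}(x)=q\,p_n(x)+\theta\,k(x-Y_n).$$

**Axiom 2.** *Given $A_1,\dots,A_n$ and $Y_1,\dots,Y_{n-1}$, the reinforcement $Y_n$ has a distribution $F_n$. This may depend on $A_1,\dots,A_n$ and on independent random numbers drawn beforehand by the experimenter, but not on the earlier reinforcements.*

**Axiom 3.** *An estimate of $k$ is a function of $A_1,\dots,A_N$ and of these random numbers. It may be constructed with knowledge of $\theta$, $s$, $L$, and the schedule $(F_n)$.*

Axiom 3 has a second interpretation. Suppose the effective point of reinforcement differs from the displayed point by an independent error with known distribution $F$. Then $F_n$ is a rotation of $F$, and the axiom allows the experimenter to use everything he can observe.

A density $k$ is *symmetric unimodal* if it is even and nonincreasing on $[0,\pi]$. We write

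$$k(x)=\sum_j\kappa_je^{\mathrm ijx},\qquad \hat f(\ell)=\int e^{\mathrm i\ell y}F(dy),$$

and define $\hat f_n$ similarly from $F_n$. Fix $s>1$ and $L>0$. Let $\mathcal K$ be the class of symmetric unimodal densities with $\sum_j|j|^{2s}\kappa_j^2\le L^2$. By the Schwarz inequality its members are uniformly bounded.

For the noncontingent schedule $F_n=F$, put

$$M_N(F)=\inf_{\tilde k}\ \sup_{k\in\mathcal K}E\|\tilde k-k\|^2 .$$

A schedule is *dominated* by $F$ if $|\hat f_n(\ell)|\le|\hat f(\ell)|$ for all $n$, all $\ell$, and all histories. We define $M_N^*(F)$ by taking the infimum over dominated schedules as well as over estimates. Thus $M_N^*(F)\le M_N(F)$. Unspecified constants may depend on $\theta,s,L,F$, but not on $k$, $N$, or the dominated schedule.

It is convenient to assign a source to each response, as in the mixture models of Raftery (1985). Let $G_1,G_2,\dots$ be independent, with $P(G_n=g)=\theta q^{g-1}$ for $g\ge1$, and put $S_n=\max(n-G_n,0)$. Draw $A_n$ from $k(x-Y_{S_n})$ if $S_n\ge1$, and uniformly if $S_n=0$. Solving the recursion in Axiom 1 shows that this gives the correct process.

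For $i\ge1$ let $I_i=\{n\le N:S_n=i\}$ and $m_i=|I_i|$. On integrating out the reinforcements, we find that the density of the responses given the sources is

$$\prod_{i\ge1}g_i,\qquad g_i=\int\prod_{n\in I_i}k(x_n-y)\,F_i(dy),\tag{4}$$

where $F_i$ is evaluated at $x_1,\dots,x_i$. When $m_i=m$ and the responses in $I_i$ are relabeled $x_1,\dots,x_m$,

$$g_i=\sum_{j_1,\dots,j_m}\kappa_{j_1}\cdots\kappa_{j_m}\,\hat f_i(-j_1-\cdots-j_m)\,e^{\mathrm i(j_1x_1+\cdots+j_mx_m)}.\tag{5}$$

Large groups are very rare. Indeed,

$$\sum_{0\le d_1<\cdots<d_m}q^{d_1+\cdots+d_m}=\frac{q^{m(m-1)/2}}{(1-q)\cdots(1-q^m)},\tag{6}$$

and since every factor in the denominator is at least $\theta$,

$$P(m_i\ge m)\le q^{m(m-1)/2}.\tag{7}$$

## Derivation of Lower Bounds for Contingent Schedules

Each lower bound rests on a pair of densities $k_\pm$ in $\mathcal K$ with $k_+-k_-=2h$. Let $\mathrm{KL}$ be the Kullback–Leibler divergence between the resulting laws of the data. For any estimate,

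$$\tfrac12\|\tilde k-k_+\|^2+\tfrac12\|\tilde k-k_-\|^2\ge\|h\|^2 .$$

Integrating against the minimum of the two laws and using Pinsker's inequality gives Le Cam's bound

$$\max_\pm E_\pm\|\tilde k-k_\pm\|^2\ge\|h\|^2\left(1-\sqrt{\mathrm{KL}/2}\right).\tag{8}$$

We use two further standard facts. The divergence between densities $p^+$ and $p^-$ is at most $\int(p^+-p^-)^2/p^-$. Also, it can only increase if we disclose a variable whose law does not depend on $k$. Our bounds will be uniform in the experimenter's random numbers, which we therefore treat as fixed.

For the first pair, take an integer $J\ge4$ and $0<a<1/3$, and put

$$h(x)=a\left[\frac{\cos(J+1)x}{J+1}-\frac{\cos(J-1)x}{J-1}\right],\qquad k_\pm(x)=1+2a\cos x\pm h(x).\tag{9}$$

These densities are symmetric unimodal, since $k_\pm'(x)=-2a\sin x\,(1\pm\cos Jx)$.

Under uniform reinforcement, only groups of at least $J$ responses distinguish the two. If all the sources were disclosed, the probability of such a group would enter our bound to the first power. The exact constant requires its square, which the following lemma supplies.

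**LEMMA 1.** *There are positive constants $a_0$ and $C$, depending only on $\theta$, with the following property. Let $w$ be a nonincreasing function on the integers such that $|\hat f_n(\ell)|\le w(|\ell|)$ for all $n$, $\ell$, and histories. If $a\le a_0$, then for the pair in Equation 9*

$$\mathrm{KL}\le CNW^2,\qquad W=\sum_{m\ge1}q^{(m-1)(m-2)/2}\,w(J-m).$$

PROOF. Put $\delta=3a$ and $\omega=\prod_{t\ge1}(1-q^t)>0$.

We begin with a single group of size $m$. The absolute values of the Fourier coefficients of $k_\pm-1$ sum to at most $\delta$. Hence $(1-\delta)^m\le g_i^\pm\le(1+\delta)^m$.

Call the frequencies $\pm J\pm1$ *high*. In Equation 5, the terms with an even number of high frequencies are the same for $k_+$ and $k_-$. Every frequency that occurs is within $1$ of $0$, $J$, or $-J$, so in the remaining terms $|j_1+\cdots+j_m|\ge J-m$. Therefore

$$|g_i^+-g_i^-|\le2(1+\delta)^m\,w(J-m).\tag{10}$$

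Next we divide the trials into blocks, using regeneration times of the kind employed by Comets, Fernández, and Ferrari (2002). Call $c\in\{0,\dots,N\}$ a *cut* if $S_n\ge c$ whenever $c<n\le N$. Both $0$ and $N$ are cuts. We disclose the cuts, and nothing else about the sources.

For $c<c'$, let $\mathcal B=\mathcal B(c,c')$ be the event that

(i) $S_n\ge c$ for all $n\in(c,c']$, and

(ii) for each $d\in(c,c')$, some $n\in(d,c']$ has $S_n<d$.

A given set is the set of cuts exactly when $\mathcal B(c,c')$ occurs for each pair of its consecutive members. These events involve disjoint sets of sources. Thus, given the cuts, the sources in different blocks are independent. By Equation 4 the density of the responses is then the product over blocks of

$$p_{\mathcal B}=E\Big[\prod_{\max(c,1)\le i<c'}g_i\ \Big|\ \mathcal B\Big],$$

where the expectation is over the sources in the block. This factor is the conditional density of the responses in the block given the earlier responses.

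Write $b=c'-c$. We show that long blocks are exponentially rare. Let $\tau(d)$ be the least $t\ge1$ with $G_{d+t}>t$, or $\infty$ if there is none. Then $P(\tau=t)\le q^t$ and $P(\tau=\infty)=\omega$. So we can choose $z>1$ such that $\gamma=E[z^\tau;\tau<\infty]<1$.

Start at $d_0=c+1$ and set $d_{l+1}=d_l+\tau(d_l)$. Each increment uses a fresh set of the $G_n$, so the increments are independent copies of $\tau$ until one is infinite. By (ii), on $\mathcal B$ this sequence visits $c'$. Markov's inequality gives

$$P(\mathcal B)\le\sum_{l\ge0}P(d_l=c')\le\frac{z^{1-b}}{1-\gamma}.\tag{11}$$

We now show that large groups remain rare when we condition on $\mathcal B$. Fix $\max(c,1)\le i<n_1<\cdots<n_{m-1}<n\le c'$. Suppose that $\mathcal B$ occurs and that all $m$ of these trials have source $i$. If the sources of $n_1,\dots,n_{m-1}$ are changed to any possible values $\ge c$, then $\mathcal B$ still occurs, because $n$ serves in (ii) for every $d$ for which one of them served. By independence,

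$$P(S_{n_1}=\cdots=S_{n_{m-1}}=S_n=i,\ \mathcal B)\le P(S_n=i,\ \mathcal B)\prod_{l=1}^{m-1}\frac{P(S_{n_l}=i)}{P(S_{n_l}\ge c)}.$$

The $l$th ratio is at most $q^{n_l-1-i}$, since its denominator is at least $\theta$. Sum over the $n_l$ by Equation 6, then over $i$, and then over $n$. We obtain

$$E\big[\#\{i\text{ in the product for }p_{\mathcal B}:m_i\ge m\}\ \big|\ \mathcal B\big]\le\frac b\omega\,q^{(m-1)(m-2)/2}.\tag{12}$$

Finally we combine these estimates. The group sizes in a block sum to at most $b$. Changing one factor at a time and using Equation 10,

$$\Big|\prod_i g_i^+-\prod_i g_i^-\Big|\le2(1+\delta)^b\sum_{i:\,m_i\ge1}w(J-m_i).$$

Since $p_{\mathcal B}^-\ge(1-\delta)^b$, Equation 12 gives, for all values of the responses,

$$\left|\frac{p_{\mathcal B}^+}{p_{\mathcal B}^-}-1\right|\le\frac{2b}\omega\left(\frac{1+\delta}{1-\delta}\right)^bW.$$

The conditional divergence contributed by the block is at most the square of the right side. There are at most $N$ choices of $c$, so the chain rule and Equation 11 yield

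$$\mathrm{KL}\le NW^2\sum_{b\ge1}\frac{z^{1-b}}{1-\gamma}\,\frac{4b^2}{\omega^2}\left(\frac{1+\delta}{1-\delta}\right)^{2b}.$$

Choose $a_0<1/3$ so small that $(1+3a_0)^2<z(1-3a_0)^2$. The series is then bounded uniformly for $a\le a_0$. Q.E.D.

In what follows, $\log0=-\infty$ and $1/\infty=0$.

**THEOREM 1.** *Let $0<\sigma\le\infty$ and $v=1/\sigma^2+1/\lambda$. If*

$$\liminf_{\ell\to\infty}\frac{-2\log|\hat f(\ell)|}{\ell^2}\ge\sigma^2,$$

*then*

$$\liminf_{N\to\infty}\,(\log N)^sM_N^*(F)\ge L^2v^{-s}.$$

PROOF. Fix $0<\sigma_1<\sigma$, put $v_1=1/\sigma_1^2+1/\lambda$, and fix $v_2>v_1$. Every dominated schedule satisfies the hypothesis of Lemma 1 with

$$w(t)=C_1\exp\left(-\sigma_1^2\max(t,0)^2/2\right)$$

for a suitable constant $C_1$.

Let $J=\lceil(v_2\log N)^{1/2}\rceil$, and choose $a$ in Equation 9 so that

$$\sum_j|j|^{2s}\kappa_j^2=2a^2+\frac{a^2}2\left[(J+1)^{2s-2}+(J-1)^{2s-2}\right]=L^2 .$$

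Because $s>1$, we have $a\sim LJ^{1-s}\to0$. Thus $k_\pm\in\mathcal K$ for large $N$, and $\|h\|^2\sim L^2J^{-2s}$.

For every real $m$,

$$\lambda m^2+\sigma_1^2(J-m)^2\ge J^2/v_1 .$$

Hence each term of $W$ with $m\le J$ is at most $\exp(-J^2/2v_1+O(J))$. The terms with $m>J$ sum to $O(q^{J(J-1)/2})$, which obeys the same bound because $\lambda\ge1/v_1$. Lemma 1 gives

$$\mathrm{KL}\le N\exp\left(-J^2/v_1+O(J)\right)\to0 .$$

By Equation 8, $M_N^*(F)\ge(1+o(1))L^2(v_2\log N)^{-s}$. Now let $\sigma_1\to\sigma$ and $v_2\to v$. Q.E.D.

We turn to distributions, such as the triangular, whose even harmonics vanish. The even part of $k$, meaning its even harmonics, is then seen chiefly through products with the odd part. The idea is to make the odd part as small as unimodality allows, and this is done by concentrating the variation of both parts near $0$ and $\pi$.

**THEOREM 2.** *Let $\beta>0$. Suppose that $\hat f(\ell)=0$ for even $\ell\ne0$ and that $|\hat f(\ell)|=O(|\ell|^{-\beta})$. Then there is $c>0$ such that, for all large $N$,*

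$$M_N^*(F)\ge cN^{-s/(2s+\beta)}.$$

PROOF. Put

$$J=\lceil N^{1/(4s+2\beta)}\rceil,\qquad p_0=\lceil\beta\rceil+1,\qquad Q=8p_0J+1,\qquad a=\epsilon J^{-s-3/2}.$$

Here $\epsilon>0$ is a small constant, and the implied constants below do not depend on it. The Jackson kernel $H(x)=(\sin Jx/\sin x)^4$ has only even frequencies, of size at most $4J-4$. Define cosine polynomials $u$ and $h$ with mean zero by

$$u'(x)=-aH(x)\sin x,\qquad h'(x)=u'(x)\cos Qx,$$

and put $k_\pm=1+u\pm h$. Then $k_\pm'=u'(1\pm\cos Qx)\le0$ on $[0,\pi]$. The frequencies of $u$ are odd and smaller than $4J$ in size. Those of $h$, which we call high, are even and lie within $4J$ of $\pm Q$.

We first check that $k_\pm\in\mathcal K$. On $(0,\pi/2]$,

$$H(x)\sin x\le\min\{J^4x,\ (\pi/2x)^3\},$$

and $H(x)\sin x\asymp J^4x$ for $x\le1/J$. Therefore $\|u'\|^2\asymp a^2J^5$. Since $u(\pi-x)=-u(x)$, integration from $\pi/2$ also gives

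$$0\le u(x)=O\big(a\min\{J^2,x^{-2}\}\big)\qquad(0<x\le\pi/2),$$

so that $\|u\|^2=O(a^2J^3)$.

We have $\|h'\|^2=\|u'\|^2/2$, and all frequencies of $h$ are of order $J$. Hence

$$\|h\|^2\asymp\epsilon^2J^{-2s},\qquad \alpha^2:=\sum_{j\ne0}\kappa_j^2=\|u\|^2+\|h\|^2=O(\epsilon^2J^{-2s}).\tag{13}$$

It follows that $\sum|j|^{2s}\kappa_j^2=O(\epsilon^2)$. Also $|h'|\le|u'|$, so both $\sup|u|$ and $\sup|h|$ are $O(aJ^2)$, which tends to zero. For small $\epsilon$ and large $N$, then, $k_\pm\in\mathcal K$, $k_\pm\ge\frac12$, and $\alpha\le1/J$.

Now consider a group of size $m$. By Equation 5 and Parseval's identity,

$$\|g_i^+-g_i^-\|^2\le4\sum\kappa_{j_1}^2\cdots\kappa_{j_m}^2\,|\hat f(j_1+\cdots+j_m)|^2,$$

where the sum is over lists with an odd number of high entries. For the lists with exactly $p$ nonzero entries, the products of the $\kappa^2$ total at most $\binom mp\alpha^{2p}$. There are three cases.

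If $p=1$, the sum of the entries is even and nonzero, so the term vanishes.

If $2\le p\le p_0$, the sum of the entries has size at least $Q-4p_0J\ge J$. Thus $|\hat f|^2=O(J^{-2\beta})$, while $\alpha^{2p}\le\alpha^4$.

If $p>p_0$, we use $|\hat f|\le1$ and $\alpha^{2p}\le\alpha^4\alpha^{2(p_0-1)}\le\alpha^4J^{-2\beta}$.

Altogether $\|g_i^+-g_i^-\|^2=O(2^m\alpha^4J^{-2\beta})$. Since $g_i^-\ge2^{-m}$, the divergence between $g_i^+$ and $g_i^-$ is $O(4^m\alpha^4J^{-2\beta})$.

This time we disclose all the sources. Given the sources and $A_1,\dots,A_i$, the responses in $I_i$ have density $g_i$. By Equation 4, the total divergence is therefore the sum of the expected divergences of the groups. Equations 7 and 13 give

$$\mathrm{KL}=O\Big(N\alpha^4J^{-2\beta}\sum_{m\ge1}4^mq^{m(m-1)/2}\Big)=O(\epsilon^4).$$

Fix $\epsilon$ so that $\mathrm{KL}\le\frac12$, and apply Equations 8 and 13. Q.E.D.

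## Some Examples

The matching upper bounds used here are Theorems 4 and 5 of the next section.

**Example 1. *Normal Reinforcement.*** Let $\hat f(\ell)=e^{-\sigma^2\ell^2/2}$. Theorems 1 and 4 give Equation 2 for both $M_N$ and $M_N^*$.

For comparison, consider $N$ independent observations from $r$. Equation 10 with $m=1$ bounds the divergence by $O(Nw(J-1)^2)$, so the proof of Theorem 1 applies with $v=1/\sigma^2$. That bound is attained by dividing the empirical Fourier coefficients by $\hat f(j)$ for $|j|\le(v'\log N)^{1/2}$, with $v'$ just below $1/\sigma^2$.

Thus, to first order in the minimax error, one sequence of $N$ responses is worth

$$N^{1+\sigma^2/\lambda}$$

independent observations from the response distribution, and no more. For $\sigma=1$ and $\theta=0.1$ the exponent is about $10.5$. The comparison is asymptotic, with $\theta$ fixed.

**Example 2. *Uniform Reinforcement.*** Here $r=1$ whatever $k$ may be, and yet

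$$M_N\sim M_N^*\sim L^2(\lambda/\log N)^s .$$

The same formula holds whenever the reinforcement density is a trigonometric polynomial. For $s=2$, halving the root mean square error requires, asymptotically, squaring the number of trials.

**Example 3. *Triangular Reinforcement.*** The distribution in Suppes's Equation 19 has $\hat f(\ell)=-4/(\pi\ell)^2$ for odd $\ell$, and $\hat f(\ell)=0$ for even $\ell\neq0$. For small $a>0$, the two densities

$$1+a\cos x\pm\tfrac a4\cos2x$$

belong to $\mathcal K$ and give the same $r$. So Equation 1 does not determine $k$, even within $\mathcal K$.

Theorems 2 and 5 with $\beta=2$ give Equation 3 for both $M_N$ and $M_N^*$. Suppes's parabolic, trigonometric, and exponential smearing densities all have $\kappa_j=O(j^{-2})$. They belong to $\mathcal K$ when $1<s<3/2$ and $L$ is large enough.

**Example 4. *Reinforcement at a Known Point.*** If $F$ is concentrated at $0$, the average of $\cos jA_n$ estimates $\kappa_j$ with mean square error $O(1/N)$, by Lemma 3 below. Truncating the Fourier series gives $M_N=O(N^{-2s/(2s+1)})$. Thus some restriction on the schedule, such as domination, is necessary in Theorems 1 and 2.

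## Further Results for the Noncontingent Case

From now on $F_n=F$. Asymptotic distributions are those of the stationary process obtained by taking independent $Y_i$ for all integers $i$ and giving trial $n$ the source $n-G_n$. Put

$$T_t(j)=\sum_{g\ge1}\theta q^{g-1}e^{\mathrm ijY_{t-g}} .$$

For distinct trials $t_1,\dots,t_m$ of the stationary process,

$$E\prod_l e^{\mathrm ij_lA_{t_l}}=\Big(\prod_l\kappa_{j_l}\Big)E\prod_lT_{t_l}(j_l)=\Big(\prod_l\kappa_{j_l}\Big)E\prod_{I}\hat f\Big(\sum_{l\in I}j_l\Big).\tag{14}$$

In the last expression, $I$ runs over the classes of the random partition of these trials by common source. Two consecutive trials share a source with probability $\rho=\theta q/(1+q)$. In particular,

$$Ee^{\mathrm i(jA_0-\ell A_1)}=\kappa_j\kappa_\ell\left[\rho\hat f(j-\ell)+(1-\rho)\hat f(j)\hat f(-\ell)\right].\tag{15}$$

Taking $\ell=j$ shows that pairs of responses always determine $\kappa_j^2$. The difficulty lies in the signs, and here unimodality helps. Define

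$$b_j=j\kappa_j,\qquad \Lambda_t=\sum_{\substack{0<\ell<2t\\ \ell\text{ odd}}}\Big(1-\frac\ell{2t}\Big)\kappa_\ell .$$

**LEMMA 2.** *If $k$ is symmetric unimodal, then $|\kappa_j|\le\kappa_1$ for $j\ge1$. Moreover, for $j\ge0$, $t\ge1$, and $0\le d\le t$,*

$$|b_{j+2d}-b_j|\le12\Lambda_t .\tag{16}$$

PROOF. Such a density is a mixture of uniform distributions on arcs $[-u,u]$, with $0<u\le\pi$. Hence $b_j=\int\sin ju\;\mu(du)$ for a positive measure $\mu$ with $\int u\,\mu(du)=1$. The first assertion follows from $|\sin ju|\le j\sin u$.

For the second, we have $\Lambda_t=\int D_t\,d\mu$, where

$$D_t(u)=\sum_{\substack{0<\ell<2t\\ \ell\text{ odd}}}\Big(1-\frac\ell{2t}\Big)\frac{\sin\ell u}\ell .$$

By the formula for the Fejér kernel,

$$D_t'(u)=\frac{\cos u\,\sin^2tu}{2t\sin^2u}.$$

This is nonnegative on $[0,\pi/2]$, and on $[0,1/t]$ it is at least $\frac t2\cos1\,\sin^21\ge t/6$. Therefore

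$$|\sin du|\le\min(1,tu)\le6D_t(u)\qquad(0\le u\le\pi/2).$$

The two outer expressions are symmetric about $\pi/2$, so $|\sin du|\le6D_t(u)$ on all of $[0,\pi]$. Equation 16 now follows from

$$b_{j+2d}-b_j=2\int\cos\big((j+d)u\big)\sin du\;\mu(du).\qquad\text{Q.E.D.}$$

For $j\ge2$, call a list of integers from $\{1,-1,j,-j\}$ a *$j$-list* if it has an odd number of entries $\pm j$ and $\hat f$ does not vanish at its sum.

**THEOREM 3.** *Let $m\ge2$. If every $j\ge2$ has a $j$-list of length at most $m$, then the asymptotic joint distribution of $m$ consecutive responses determines $k$ among symmetric unimodal densities. Otherwise, two such densities give the same asymptotic joint distribution to every set of $m$ responses.*

PROOF. Suppose the lists exist. Equation 15 and Lemma 2 determine $\kappa_1$ and every $|\kappa_j|$. If $\kappa_1=0$, then $k=1$.

If $\kappa_1>0$, insert a shortest $j$-list in Equation 14. Every partition has a class with an odd number of entries $\pm j$. By minimality, $\hat f$ vanishes at the sum of this class unless it is the whole list. The moment is therefore a known nonzero multiple of an odd power of $\kappa_j$, and it determines the sign.

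Conversely, suppose some $j$ has no such list, and put

$$k_\pm(x)=1+\tfrac12\cos x\pm\frac{\cos jx}{2j^2}.$$

These densities are symmetric unimodal. The two values of Equation 14 can differ only if all entries lie in $\{0,\pm1,\pm j\}$ and an odd number are $\pm j$. In that case every partition has a class at whose sum $\hat f$ vanishes, so both values are zero. Q.E.D.

The list consisting of $j$ followed by $j$ entries $-1$ has sum zero. Its use in the first half of the proof shows that the whole asymptotic response process identifies $k$ for every $F$. For the triangular distribution, pairs suffice. For the uniform distribution, or any trigonometric polynomial, no finite order suffices.

To pass from identification to estimation we need a bound for averages.

**LEMMA 3.** *Let $\phi$ be a function of $m$ consecutive responses, with asymptotic mean $\phi_\infty$. Suppose that*

$$\int|\phi|^2\,\psi_1(x_1)\cdots\psi_m(x_m)\le V$$

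*whenever each $\psi_l$ is uniform or a translate of $k$. Let $\bar\phi$ be the average of $\phi$ over the windows contained in a given run of $N'\ge2m$ trials. Then, conditionally on everything preceding the run,*

$$E|\bar\phi-\phi_\infty|^2\le\frac{32mV}{\theta N'}.$$

PROOF. Let $\phi_n$ be the value on the window beginning at trial $n$. Condition on everything before a trial $n_0$. The process then starts afresh from $p_{n_0}$, which is a mixture of the uniform density and translates of $k$.

Couple this process with the stationary one. The windows beginning at $n_0+d$ agree unless one of their sources precedes $n_0$, an event of probability at most $mq^d$. Given the sources and reinforcements, $|\phi|$ has mean at most $\sqrt V$ in either process. Thus the conditional mean of $\phi_{n_0+d}$ is within $2mq^d\sqrt V$ of $\phi_\infty$.

Also $E|\phi_n-\phi_\infty|^2\le4V$. Taking $n_0=n+m$, we obtain

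$$\left|E(\phi_n-\phi_\infty)\overline{(\phi_{n+m+d}-\phi_\infty)}\right|\le4mVq^d .$$

For overlapping windows the corresponding bound is $4V$. The terms involving any one window therefore total at most $4(2m-1)V+8mV/\theta\le16mV/\theta$. There are at least $N'/2$ windows. Q.E.D.

**THEOREM 4.** *Let $0<\sigma\le\infty$ and $v=1/\sigma^2+1/\lambda$. Suppose that*

$$\limsup_{\ell\to\infty}\frac{-2\log|\hat f(\ell)|}{\ell^2}\le\sigma^2,$$

*which is no restriction on $F$ when $\sigma=\infty$. Then*

$$\limsup_{N\to\infty}\,(\log N)^sM_N(F)\le L^2v^{-s}.$$

PROOF. We first find a moment that reveals the sign of $\kappa_j$, for each $j\ge1$. Let $m\le j$ be an integer nearest to $j/(\lambda v)$. For the finitely many $j$ for which this gives $\hat f(j-m)=0$, take $m=j$ instead. Then

$$q^{m(m+1)/2}\,|\hat f(j-m)|\ge\exp\left(-j^2/2v-o(j^2)\right),\tag{17}$$

and the left side is never zero.

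Let $Y$ have distribution $F$, and let $\gamma_d$ be the joint cumulant of $e^{\mathrm ijY}$ and $d$ copies of $e^{-\mathrm iY}$. The expansion of moments in cumulants gives

$$\hat f(j-m)=\sum_{d=0}^m\binom md\gamma_d\,\hat f(d-m).$$

So $|\gamma_d|\ge2^{-m}|\hat f(j-m)|$ for some $d\le m$. By multilinearity and the independence of the $Y_i$, the joint cumulant of $T_0(j),T_1(-1),\dots,T_d(-1)$ is

$$\gamma_d\,\frac{\theta^{d+1}q^{d(d+1)/2}}{1-q^{d+1}} .$$

Expand this cumulant in moments. The absolute values of the coefficients sum to at most $(d+1)^{d+1}$. Each product contains one moment involving $T_0(j)$, and its other factors have modulus at most one. By Equation 17, there is therefore a set $\Gamma\subset\{1,\dots,m\}$ for which

$$c_j=E\Big[T_0(j)\prod_{t\in\Gamma}T_t(-1)\Big]$$

is nonzero and satisfies

$$|c_j|\ge\exp\left(-j^2/2v-o(j^2)\right).\tag{18}$$

Both $\Gamma$ and $c_j$ depend only on $j$, $\theta$, and $F$. By Equation 14, the function

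$$\phi=\operatorname{Re}\left[\frac{\bar c_j}{|c_j|}\exp\Big(\mathrm ijx_0-\mathrm i\sum_{t\in\Gamma}x_t\Big)\right]$$

has asymptotic mean $\kappa_j\kappa_1^{|\Gamma|}|c_j|$. We estimate the sign of $\kappa_j$ by that of $\bar\phi$, breaking ties arbitrarily.

Fix $0<v_0<v$ and let $J=\lfloor(v_0\log N)^{1/2}\rfloor$. Suppose that $j\le J$ and $|\kappa_j|\ge J^{-s-1}$. By Lemma 2 and Equation 18, uniformly in such $j$ and $k$,

$$|\phi_\infty|\ge J^{-(s+1)(J+1)}|c_j|\ge N^{-v_0/2v-o(1)} .$$

Lemma 3 with $V=1$ and Chebyshev's inequality show that the sign is wrong with probability at most $N^{-1+v_0/v+o(1)}$.

For the magnitude, divide the average of $\cos j(A_n-A_{n+1})$ by $\rho+(1-\rho)|\hat f(j)|^2$. By Equation 15 and Lemma 3, this estimates $\kappa_j^2$ with mean square error $O(1/N)$. The square root of its positive part then estimates $|\kappa_j|$ with mean square error $O(N^{-1/2})$.

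Multiply the estimated sign and magnitude to form $\tilde\kappa_j$. For every $1\le j\le J$, whatever the size of $\kappa_j$,

$$E(\tilde\kappa_j-\kappa_j)^2\le O(N^{-1/2})+8J^{-2s-2}+N^{-1+v_0/v+o(1)} .$$

These errors sum to $o(J^{-2s})$. Estimate all higher coefficients by zero, at a cost of at most $L^2J^{-2s}$, and let $v_0\to v$. Q.E.D.

In conclusion we attain the bound of Theorem 2. Equation 15 provides products of even and odd coefficients, but the odd coefficients may be too small to divide by. Equation 16 removes the difficulty: when the odd coefficients are small, the even ones vary slowly, and neighboring ones may be pooled.

**THEOREM 5.** *Let $\beta>0$ and $c_1>0$. Suppose that $\hat f(\ell)=0$ for even $\ell\ne0$ and that $|\hat f(\ell)|\ge c_1|\ell|^{-\beta}$ for odd $\ell$. Then*

$$M_N(F)=O\big(N^{-s/(2s+\beta)}\big).$$

PROOF. Let $J=\lfloor N^{1/(4s+2\beta)}\rfloor$, and estimate the coefficients beyond $J$ by zero, at a cost of at most $L^2J^{-2s}$.

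For odd $\ell\le J$, let $\tilde\kappa_\ell$ be the real part of the average of $e^{\mathrm i\ell A_n}/\hat f(\ell)$ over the first half of the trials. By Lemma 3,

$$E(\tilde\kappa_\ell-\kappa_\ell)^2=O(\ell^{2\beta}/N).$$

These errors sum to $O(J^{2\beta+1}/N)=O(J^{-2s})$.

Now fix an even $j$ with $2\le j\le J$, and put

$$\eta=\big(j^{2\beta+2}/N\big)^{1/4}\le1,\qquad \Delta=\sum_{\substack{0<\ell<j\\ \ell\text{ odd}}}|\tilde\kappa_\ell-\kappa_\ell| .$$

Minkowski's inequality gives $E\Delta^2=O(\eta^4)$. For $1\le t\le j/2$, define $\tilde\Lambda_t$ by substituting $\tilde\kappa_\ell$ in $\Lambda_t$, so that $|\tilde\Lambda_t-\Lambda_t|\le\Delta$.

Let $B_t=t^{-1}\sum_{d=0}^{t-1}b_{j+2d}$. Since $s>1$, we have $|B_t|\le L$. Consider

$$\phi(x,x')=\frac1t\sum_{d=0}^{t-1}\ \sum_{\substack{0<\ell<2t\\ \ell\text{ odd}}}\frac{(j+2d)(1-\ell/2t)}{\rho\,\hat f(j+2d-\ell)}\,e^{\mathrm i[(j+2d)x-\ell x']}.$$

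Since $\hat f(j+2d)=0$, Equation 15 shows that its asymptotic mean is $B_t\Lambda_t$. It has $t^2$ orthogonal terms, each with coefficient $O(j^{1+\beta}/t)$. The members of $\mathcal K$ are uniformly bounded, so Lemma 3 applies with $V=O(j^{2+2\beta})$.

Let $Z_t$ be the real part of the average of $\phi$ over the second half of the trials. Conditionally on the first half, and uniformly in $t$,

$$E(Z_t-B_t\Lambda_t)^2=O(\eta^4).\tag{19}$$

Choose the least $t\le j/2$ with $\tilde\Lambda_t\ge\eta$, and put $\tilde b_j=Z_t/\tilde\Lambda_t$. If there is no such $t$, put $\tilde b_j=0$. This choice depends only on the first half of the trials.

When $t$ exists,

$$\tilde b_j-b_j=\frac{Z_t-B_t\Lambda_t}{\tilde\Lambda_t}+B_t\,\frac{\Lambda_t-\tilde\Lambda_t}{\tilde\Lambda_t}+(B_t-b_j).$$

The first term has conditional mean square $O(\eta^2)$ by Equation 19. The second is at most $L\Delta/\eta$ in absolute value. The third vanishes if $t=1$. If $t>1$, Equation 16 and the minimality of $t$ give

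$$|B_t-b_j|\le12\Lambda_{t-1}\le12(\eta+\Delta).$$

When no $t$ exists, Equation 16 and $b_0=0$ give

$$|b_j|\le12\Lambda_{j/2}\le12(\eta+\Delta).$$

Combining the cases, $E(\tilde b_j-b_j)^2=O(\eta^2)$. With $\tilde\kappa_j=\tilde b_j/j$ we therefore have

$$E(\tilde\kappa_j-\kappa_j)^2=O\big(j^{\beta-1}N^{-1/2}\big).$$

The sum over even $j\le J$ is $O(J^\beta N^{-1/2})=O(J^{-2s})$. Q.E.D.

Theorems 2 and 5 determine the order of the error for the triangular schedule, but not its constant. We have also left open the exact order for reinforcement distributions outside the two families treated here. For those, Theorem 3 settles identification and Theorem 4 supplies an upper bound.
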